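# Singular minima saturate the eigenvalue filter, regular minima do not

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a generic step size $\alpha$, a convergent run of gradient descent almost surely ends at a point of sharpness at most $2/\alpha$. Bolte, Le and Pauwels proved such bounds for a large class of optimizers and left the reverse inequality for neural networks open. We show that the answer depends on the geometry of the minimum. For deep tanh or logistic networks fitting a narrower teacher, an open set of initializations converges to global minimizers of sharpness *exactly* $2/\alpha$. This holds for all but finitely many step sizes below a natural threshold, with no noise and no limit in width or step size. The corresponding bounds for the heavy ball, Nesterov and unnormalized sharpness-aware methods are attained as well. Conversely, at Morse–Bott minima, exact saturation by gradient descent has probability zero for generic step sizes.

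## 1 Introduction

Full-batch training tends to drive the *sharpness* $\lambda(x)=\lambda_{\max}(\nabla^2f(x))$ of the loss to the largest value that the optimizer tolerates (Cohen et al., 2021). Bolte, Le and Pauwels (2025) established half of this observation: generic convergent runs cannot end above the threshold. They call this eigenvalue filtering, and they state the other half, saturation of the bound for neural networks, as an open problem.

We study this problem for losses $f:\mathbb R^n\to\mathbb R$ and recursions
$$
x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha\nabla f(z_k),\qquad z_k=x_k+\gamma(x_k-x_{k-1})+R(x_k)\nabla f(x_k),\tag{1}
$$
with $x_{-1}=x_0$, $0\le\beta<1$ and $\gamma\ge0$. The matrix field $R$ is analytic and satisfies $R(x)=q(\nabla^2f(x))+O(|\nabla f(x)|)$ locally, where $q$ is a polynomial with nonnegative coefficients. This covers all six optimizers of that paper. The stability threshold $\lambda_\alpha$ is the positive solution of
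$$
\alpha\lambda\,(1+2\gamma+\lambda q(\lambda))=2(1+\beta).\tag{2}
$$

A run **saturates** if it converges to a local minimizer $\bar x$ with $\lambda(\bar x)=\lambda_\alpha$. This is the nontrivial meaning of "spectral radius one". A nonisolated minimizer always gives the Jacobian the eigenvalue $+1$, whereas saturation produces the eigenvalue $-1$.

**Theorem 1.1 (Deep networks saturate the filter).** *Take a fully connected tanh or logistic teacher network of any depth, with scalar output and generic weights. Take a student of the same depth, at least as wide in every hidden layer and strictly wider in the last one. Let $f$ be the student's square loss on $K\ge K_0$ inputs labelled by the teacher, where $K_0$ depends only on the architecture.*

*For almost every choice of inputs there is $\lambda_*<\infty$ with the following property. For every method (1) and all but finitely many $\alpha$ with $\lambda_\alpha>\lambda_*$, there is a nonempty open set of points $x_0$ such that*
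$$
\lambda(x_0)<\lambda_\alpha,\qquad x_k\to\bar x,\qquad f(\bar x)=0,\qquad \lambda(\bar x)=\lambda_\alpha .
$$

The number $\lambda_*$ is the least sharpness on an explicit line of global minimizers (Section 3.2). So, up to finitely many exceptions, the theorem covers every step size for which this line has a point strictly below the threshold. Under Gaussian initialization, the final sharpness has an atom at $\lambda_\alpha$.

The minimizers involved are singular, and this is necessary. Call a local minimizer *Morse–Bott* if the critical set is a submanifold near it, with tangent space $\ker\nabla^2f$.

**Theorem 1.2 (Regular minima do not).** *Let $f$ be $C^\infty$ and definable in an o-minimal structure. For all but finitely many $\alpha$ and almost every $x_0$, if gradient descent converges to a Morse–Bott minimizer $\bar x$, then $\lambda(\bar x)<2/\alpha$.*

Thus the reverse inequality fails as an almost sure statement about successful runs, but holds with positive probability for networks that recover a smaller teacher.

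For intuition, consider $f(\xi,y,z)=\frac12(z-y)\xi^2+\frac14y^4$ near $(0,0,2/\alpha)$. The sharpness is about $z-y$. As $y$ decreases to zero it pushes the sharpness up, and oscillations in $\xi$ push it back. With $y^2$ in place of $y^4$, the upward push would die exponentially fast, and a last burst of oscillation would leave the run strictly below the threshold. With $y^4$, the push is of order $k^{-3/2}$, which is slow enough for the run to recover after every burst.

### 1.1 Related work

| Work | Setting | Limiting sharpness |
|---|---|---|
| Bolte, Le, Pauwels (2025) | definable losses, generic step | at most the threshold |
| Zhu et al. (2023) | a scalar product model | slightly below $2/\alpha$ |
| MacDonald, Vidal (2026) | regular least squares, near the flattest minima | equal to $2/\alpha$ at one critical step size |
| Theorem 1.1 | deep networks, all methods (1) | equal to the threshold on intervals of step sizes |
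| Theorem 1.2 | Morse–Bott minima, any eigenvalue multiplicity | almost surely below $2/\alpha$ |

The feedback between oscillation and sharpness is the self-stabilization of Damian, Nichani and Lee (2023). Our Lyapunov functions are rescaled and corrected versions of the energy of their two-dimensional model. Cohen et al. (2025) describe the averaged motion by a heuristic central flow. Berthier (2026) derives that flow formally in a perturbative limit and computes the drift of the energy. Litman (2026) obtains exact identities for the curvature averaged along steps, and Gan (2026) studies convergence at the threshold under the Morse–Bott condition. To our knowledge, no earlier result gives equality at the limit point for open sets of step sizes and initializations.

We also borrow the reduction to a "ravine" for losses with fourth-order growth (Davis, Drusvyatskiy and Jiang, 2024), neuron splitting (Fukumizu and Amari, 2000), and iteration to exponential accuracy (Neishtadt, 1984). The first-order independence statement in Appendix B is a form of local identifiability, a subject that goes back to Fefferman (1994).

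## 2 Long-time analysis near quartic minimizers

Let $f$ be analytic near a local minimizer $p$. Put $N=\ker\nabla^2f(p)$, and write $\Pi_W$ for the orthogonal projection onto a subspace $W$. For small $\theta\in N$, let $\varphi(\theta)$ be the minimum of $f(p+\theta+\nu)$ over small $\nu\in N^\perp$. This analytic function has a local minimum and zero Hessian at $0$. Hence
$$
\varphi(\theta)=f(p)+P(\theta)+O(|\theta|^5)
$$
for a quartic form $P$ on $N$. We make two assumptions.

* **(A1) Quartic growth.** The point $p$ lies on an analytic submanifold $M$ of local minimizers along which $\nabla^2f$ has constant rank. With $T=T_pM$, the space $Y=N\cap T^\perp$ is nonzero, and $P>0$ on $Y\setminus\{0\}$.
* **(A2) Transversality.** The eigenvalue $\lambda(p)>0$ is simple, with unit eigenvector $v$. Moreover $\Pi_T\nabla\lambda(p)\ne0$, and $\langle\nabla\lambda(p),y\rangle\neq0$ for some minimizer $y$ of $P$ on the unit sphere of $Y$.

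**Theorem 2.1 (Saturation at quartic minimizers).** *Assume (A1), (A2) and $\lambda(p)=\lambda_\alpha$. Then some $d_0\in N$ with $\langle\nabla\lambda(p),d_0\rangle<0$ has the following property.*

**(S)** *There is a neighborhood $\mathcal D$ of $d_0$ in $\mathbb R^n$ such that, for every compact $\mathcal D'\subset\mathcal D\setminus v^\perp$ and all sufficiently small $\varepsilon>0$, every run of (1) started in $p+\varepsilon\mathcal D'$ converges to a point $\bar x\in M$, with*
$$
\lambda(\bar x)=\lambda_\alpha,\qquad |x_k-\bar x|=O(k^{-1/2}),\qquad \sum_k|x_{k+1}-x_k|=\infty .
$$

*If $\dim Y=1$, then (S) holds for every $d_0\in N$ such that*
$$
\langle\nabla\lambda(p),d_0\rangle<0<\langle\nabla\lambda(p),\Pi_Td_0\rangle .\tag{3}
$$

Condition (3) says that the run starts below the threshold while the nearest minimizer lies above it.

The example of the introduction satisfies the assumptions for every $\alpha>0$. Thus gradient descent on a quartic polynomial can converge with infinite length from an open set, at every step size. Under sufficient decrease, bounded runs on analytic losses have finite length (Absil, Mahony and Andrews, 2005). Our runs therefore never settle into that classical regime.

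### 2.1 Sketch of proof of Theorem 2.1 and remarks

The full proof is in Appendix A. A normal form gives a slow variable $\theta$, of size $r$, and a squared oscillation amplitude $u$. Writing $+$ for the next iterate,
$$
\theta_+\approx\theta-\nabla P(\theta)-u\,e,\qquad u_+\approx u\,(1+2\langle e,\theta\rangle).
$$
Here $\langle e,\theta\rangle$ measures the excess sharpness, and saturation amounts to $\theta\to0$. There are two obstacles.

First, $u$ may fall to $\exp(-C/r)$ between bursts, below the remainder of every finite Taylor expansion. That remainder could cancel the oscillation, postpone the next burst and cause a large overshoot. We use analyticity to construct an amplitude whose equation has remainder $\exp(-c/r^2)$.

Second, the quartic exponent is critical. Without damping, the bursts shrink at exactly the same rate as $r$. Assumption (A2) forces $\nabla^2P[e,e]>0$ in the relevant directions, and this supplies damping. We then build a region that traps the run for all time.

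## 3 Applications to optimizers and neural networks

### 3.1 Six optimizers

Each method below is of the form (1), and (2) is the upper bound that Bolte, Le and Pauwels derive for it.

| Method | $\gamma$ | $q(\lambda)$ | Threshold equation |
|---|---|---|---|
| Gradient descent ($\beta=0$) | $0$ | $0$ | $\alpha\lambda=2$ |
| Heavy ball | $0$ | $0$ | $\alpha\lambda=2(1+\beta)$ |
| Nesterov | $\beta$ | $0$ | $\alpha\lambda(1+2\beta)=2(1+\beta)$ |
| USAM | $0$ | $\rho$ | $\alpha\lambda(1+\rho\lambda)=2(1+\beta)$ |
| Two-step USAM | $0$ | $2\rho+\rho^2\lambda$ | $\alpha\lambda(1+\rho\lambda)^2=2(1+\beta)$ |
| Hessian USAM | $0$ | $\rho\lambda$ | $\alpha\lambda(1+\rho\lambda^2)=2(1+\beta)$ |

For Two-step USAM, $R(x)=2\rho I+\rho^2\int_0^1\nabla^2f(x+\tau\rho\nabla f(x))\,d\tau$. In the other cases $R=q(\nabla^2f)$.

### 3.2 Networks that recover a teacher

All neurons and the affine output have biases, and $f$ is half the sum of the squared residuals. Embed the teacher in the student as follows.

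Choose a teacher neuron in the last hidden layer, with outgoing weight $a$. Represent it by two identical neurons with outgoing weights $ta$ and $(1-t)a$. Copy the other teacher neurons. Make the remaining student neurons *idle*: their weights into the copied neurons and the output are zero, and their incoming weights are fixed. This gives a line $(p_t)_{t\in\mathbb R}$ of zeros of $f$.

The weights are *generic* if no teacher weight vanishes and, in each layer, the incoming weight vectors are linearly independent over $\mathbb Q$. Here biases are omitted and the duplicated neuron is counted once. This holds for almost every teacher and almost every choice of idle weights. Put $\lambda_*=\lambda(p_{1/2})$, which equals $\min_t\lambda(p_t)$.

**Proposition 3.1 (Split neurons give transversal quartic minimizers).** *For generic weights, $K\ge K_0$ and almost every choice of inputs, all but finitely many numbers in $(\lambda_*,\infty)$ equal $\lambda(p_t)$ for a point $p_t$ satisfying (A1) and (A2), with $M\subset f^{-1}(0)$.*

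The proof is in Appendix B. Since $\alpha\mapsto\lambda_\alpha$ is injective, Proposition 3.1 and Theorem 2.1 give Theorem 1.1.

### 3.3 Networks that interpolate generic labels

**Corollary 3.2 (No saturation for generic labels).** *Fix a smooth definable network and its inputs, and use the square loss. For almost every label vector, all but finitely many $\alpha$ and almost every $x_0$, gradient descent does not converge to a zero of $f$ with sharpness $2/\alpha$.*

*Proof.* By Sard's theorem, almost every label vector is a regular value of the map from parameters to predictions. Every zero of $f$ is then Morse–Bott, and Theorem 1.2 applies. ∎

## 4 Conclusion

The eigenvalue filters of gradient descent and its momentum and USAM variants are attained exactly, with positive probability, on deep networks. The cause is the slow merging of redundant neurons, which keeps raising the sharpness for all time. Regular minima lack this mechanism, and gradient descent ends strictly inside the stable region there.

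Our positive result concerns analytic losses and a simple top eigenvalue. It does not estimate the probability of saturation under standard initialization schemes, which remains open.

## References

* P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.
* J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.
* R. Berthier. The multiple timescales of gradient descent on the edge of stability. arXiv:2609.01034, 2026.
* J. Bolte, Q.-T. Le, E. Pauwels. Convergence of optimizers implies eigenvalue filtering at equilibrium. arXiv:2510.09034, 2025.
* J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.
* J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. *ICLR*, 2025.
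* A. Damian, E. Nichani, J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. *ICLR*, 2023.
* D. Davis, D. Drusvyatskiy, L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. Preprint, 2024.
* C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10, 1994.
* K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 2000.
* E. Gan. A bifurcation theory framework for gradient descent on the edge of stability. arXiv:2606.15551, 2026.
* E. Litman. The origin of edge of stability. arXiv:2604.20446, 2026.
* L. E. MacDonald, R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.
* A. I. Neishtadt. The separation of motions in systems with rapidly rotating phase. *J. Appl. Math. Mech.* 48, 1984.
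* X. Zhu, Z. Wang, X. Wang, M. Zhou, R. Ge. Understanding edge-of-stability training dynamics with a minimalist example. *ICLR*, 2023.

## A Proof of Theorem 2.1

### A.1 The quartic form

Let $e$ be the unit vector in the direction of $\Pi_N\nabla\lambda(p)$. Write $e=e_Y+e_T$; both components are nonzero by (A2). Put $F=Y\oplus\mathbb Re_T$, and let $\mathbb S$ be the unit sphere of $F\cap e^\perp$. Define
$$
m=\min_{\mathbb S}P,\qquad a(\omega)=-\langle\nabla P(\omega),e\rangle,\qquad \kappa(\omega)=\nabla^2P(\omega)[e,e].
$$

**Lemma A.1.** *We have $P=P\circ\Pi_Y$ and $m>0$. At every minimizer of $P$ on $\mathbb S$, $a\ne0$ and $\kappa>0$.*

*Proof.* The manifold $\Pi_N(M-p)$ consists of local minimizers of $\varphi$. Along it, $\nabla^2\varphi$ is a Schur complement of $\nabla^2f$, and it vanishes by the constant rank assumption. Minimality then gives $D^3\varphi=0$ along this manifold. Differentiating yields $D^4\varphi(0)[\tau,\cdot,\cdot,\cdot]=0$ for $\tau\in T$, which is the first claim.

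The map $y\mapsto y-\langle e_Y,y\rangle e_T/|e_T|^2$ is an isomorphism from $Y$ onto $F\cap e^\perp$. The squared norm of the image of $y$ is
$$
Q(y)=|y|^2+\langle e_Y,y\rangle^2/|e_T|^2 .
$$
Thus $m=\min_{Y\setminus0}P/Q^2>0$. By (A2), $m<\min_{Y\setminus 0}P(y)/|y|^4$. Hence every minimizer $y$ of $P/Q^2$ has $\langle e_Y,y\rangle\ne0$.

Normalize such a $y$ by $Q(y)=1$. The nonnegative function $P-mQ^2$ on $Y$ vanishes at $y$. Therefore
$$
\langle\nabla P(y),e_Y\rangle=4m\langle e_Y,y\rangle/|e_T|^2\ne0,\qquad \nabla^2P(y)\succeq m\nabla^2(Q^2)(y)\succ0\ \text{ on }Y.\qquad∎
$$

Since $P$ is even and $a$ is odd, some minimizer $\omega_*$ has $a(\omega_*)>0$.

### A.2 Normal form

Let $G$ be the map $(x_k,x_{k-1})\mapsto(x_{k+1},x_k)$. Let $E=\{x\in M:\lambda(x)=\lambda_\alpha\}$. Near $p$, this is an analytic manifold, and $N=T_pE\oplus F$ orthogonally.

**Lemma A.2.** *There are analytic coordinates $(w,\zeta)$ centered at $(p,p)$, with $\zeta=(\theta,\xi,s)$, $\theta\in F$ and $\xi\in\mathbb R$, in which $\{\zeta=0\}=\{(x,x):x\in E\}$ and $G$ reads*
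$$
\begin{aligned}
w_+&=w+O(|\theta|^3+\xi^2+|\zeta|^4),\\
\theta_+&=\theta-C_w(\theta)-\xi^2b_w+O(|\theta|\xi^2+|\zeta|^4),\\
\xi_+&=-(1+\ell_w(\theta))\,\xi+O(|\xi||\zeta|^2+|\zeta|^4),\\
s_+&=S_ws+O(|s||\zeta|+|\zeta|^4).
\end{aligned}\tag{4}
$$
*Here $C_w$ is cubic, $\ell_w$ is linear and $\|S_w\|\le\varrho<1$. After replacing $P$ by a positive multiple, $C_0=\nabla P$, $b_0=e$ and $\ell_0=\langle e,\cdot\rangle$.*

*The $\xi$-component of a tangent vector $(d,d)$ at $(p,p)$ is a fixed nonzero multiple of $\langle d,v\rangle$. If $d\in N$, its $s$-component vanishes and its $\theta$-component is a fixed positive multiple of $\Pi_Fd$.*

*Proof.* **Linear part.** At a critical point, each Hessian eigenvalue $\lambda$ contributes to $DG$ a $2\times2$ block with characteristic polynomial
$$
\mu^2-\big(1+\beta-\alpha\lambda(1+\gamma+\lambda q(\lambda))\big)\mu+\beta-\alpha\gamma\lambda .
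$$
Its value at $1$ is $\alpha\lambda(1+\lambda q(\lambda))$. Its value at $-1$ is $2(1+\beta)-\alpha\lambda(1+2\gamma+\lambda q(\lambda))$. For $0\le\lambda\le\lambda_\alpha$, its constant term lies in $(-1,1)$. Consequently:

* for $\lambda=0$, the roots are $1$ and $\beta$;
* for $0<\lambda<\lambda_\alpha$, both roots lie in the open unit disk;
* for $\lambda=\lambda_\alpha$, one root lies in that disk, and the other, $\mu(\lambda)$, satisfies $\mu(\lambda_\alpha)=-1$ and $\mu'(\lambda_\alpha)<0$.

Along $E$, the spectral subspaces for $1$, for $-1$ and for the rest of the spectrum vary analytically. Analytic frames give coordinates in which $DG(w,0)=\operatorname{diag}(I,I,-1,S_w)$. At $p$, let $\theta$ correspond to the vector $(\theta,\theta)$, and $\xi$ to $\xi(v,-v)$. Choose a Euclidean norm on $s$ that $S_0$ strictly contracts. The last two assertions of the lemma follow, because $(1,1)$ is not an eigenvector of the top block.

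**Removal of nonresonant terms.** Add to one group of coordinates a polynomial $h(w,\zeta)$, homogeneous of degree $j\ge2$ in $\zeta$. Since $w_+-w=O(|\zeta|^2)$, the only effect up to degree $j$ is to add
$$
h(w,\theta,-\xi,S_ws)-\Lambda h(w,\theta,\xi,s)
$$
to that group's equation. Here $\Lambda=I,I,-1,S_w$ for the four groups.

Composition with $(\theta,-\xi,S_ws)$ preserves the degree in $s$. It has spectral radius less than one on terms involving $s$, and it multiplies a monomial $\theta^i\xi^l$ by $(-1)^l$. For $j=2$ and then $j=3$, we can therefore remove, analytically in $w$:

* from the $(w,\theta)$ equations, all terms involving $s$ or odd in $\xi$;
* from the $\xi$ equation, all terms involving $s$ or even in $\xi$;
* from the $s$ equation, all terms free of $s$.

This gives (4), except for a possible term quadratic in $\theta$ in the $(w,\theta)$ equations.

**The coefficients.** If $G(Z)-Z=(\delta x,\delta y)$, then (1) gives
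$$
\delta x-\beta\,\delta y=-\alpha\nabla f(z).\tag{5}
$$

Let $Z$ have coordinates $(0,\theta,0,0)$. Both entries of $Z$, and the point $z$, equal $p+\theta+O(|\theta|^2)$. Also $G(Z)-Z=(B,B)+O(|\theta|^3)$, where $B\in N$ represents the possible quadratic term. At a local minimizer, $D^3f$ vanishes on $N^3$. So $\Pi_N\nabla f(z)=O(|\theta|^3)$, and (5) gives $B=0$. This argument applies at every point of $E$.

Now $G(Z)-Z=(B',B')+O(|\theta|^4)$, where $B'\in N$ represents the cubic term. By (5), $\Pi_{N^\perp}\nabla f(z)=O(|\theta|^4)$. Thus $z$ is within $O(|\theta|^4)$ of the local minimizer of $f$ on $z+N^\perp$, and $\nabla f(z)=\nabla P(\theta)+O(|\theta|^4)$. Hence $C_0=\frac{\alpha}{1-\beta}\nabla P$.

Next let $Z$ have coordinates $(0,0,\xi,0)$. The quadratic terms of the chart agree at $\xi$ and $-\xi$, so
$$
G(Z)-Z=-2\xi(v,-v)+\xi^2(B'',B'')+O(\xi^3),\qquad B''\in N.
$$
Here $z=p+(1+2\gamma+\lambda_\alpha q(\lambda_\alpha))\xi v+O(\xi^2)$. Project (5) onto $N$ and use $D^3f(p)[v,v,\cdot]=\nabla\lambda(p)$. This shows that $b_0$ is a positive multiple of $e$.

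Finally, the state $(0,\theta,0,0)$ is fixed up to $O(|\theta|^3)$, and $\nabla f=O(|\theta|^2)$ there. Up to $O(|\theta|^2)$, the Jacobian of $G$ at this state is therefore conjugate to the block matrix above, built from $\nabla^2f(p+\theta)$. Comparing the simple eigenvalues near $-1$ gives $\ell_0(\theta)=-\mu'(\lambda_\alpha)\langle\nabla\lambda(p),\theta\rangle$. Positive rescalings of $\theta$ and $\xi$ finish the proof. ∎

### A.3 An exponentially accurate amplitude

Write $\eta=(w,\theta,s)$, $[\eta]=\max(|\theta|,|s|)$ and $|\zeta|=\max([\eta],|\xi|)$.

**Lemma A.3.** *There are $c>0$ and a real function $X$, defined near the origin for $\zeta\neq0$, such that $|X-\xi|\le[\eta]^2$ and, whenever $\zeta_+\ne0$,*
$$
X_+=-\big(1+\ell_w(\theta)+O(|\zeta|^2)\big)X+O\big(\exp(-c/|\zeta|^2)\big).
$$

*Proof.* Complexify $G=(G_\eta,G_\xi)$, and set $\Omega(r)=\{|w|<r_0+r,\ [\eta]<r\}$. The invariance defect of a graph $\xi=h(\eta)$ is
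$$
\mathcal Eh(\eta)=G_\xi(\eta,h(\eta))-h\big(G_\eta(\eta,h(\eta))\big).
$$
Let $r_{j+1}=r_j-\Gamma r_j^3$. We choose $\Gamma$ large and then $r_0$ small. The constants in the induction below depend on neither.

We construct holomorphic functions $h_j$, real at real points, with
$$
|h_j|\le[\eta]^2,\qquad |\mathcal Eh_j|\le2^{-j}r_0^3\qquad\text{on }\Omega(r_j).
$$
Start with $h_0=0$. Given $D=\mathcal Eh_j$, set $h_{j+1}=h_j+k_j$, where
$$
k_j(w,\theta,s)=\tfrac12D(w,\theta,0)+\sum_{i\ge0}(-1)^i\big[D(w,\theta,S_w^is)-D(w,\theta,0)\big].
$$
By the Schwarz lemma, the series converges and $|k_j|\le C2^{-j}r_0^3$ on $\Omega(r_j)$. By construction,
$$
k_j(w,\theta,s)+k_j(w,\theta,S_ws)=D(w,\theta,s).\tag{6}
$$

Both $D$ and $k_j$ vanish to second order on $\{[\eta]=0\}$. The Schwarz lemma thus gives $|k_j|\le C2^{-j}r_0^3[\eta]^2/r_j^2$. Since $r_j\ge0.9^jr_0$, summing these bounds yields $|h_{j+1}|\le[\eta]^2$ on $\Omega(r_j)$.

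Now let $\eta\in\Omega(r_{j+1})$ and $|\xi|\le r_j^2$. By (4), $G_\eta(\eta,\xi)$ differs from $(w,\theta,S_ws)$ by $O(r_j^3)$ in $(w,\theta)$ and by $O(r_j^2)$ in $s$. Both points lie in $\Omega(r_j)$, with margins at least $\Gamma r_j^3/2$ in $(w,\theta)$ and $(1-\varrho)r_j/2$ in $s$. The corresponding components of $\partial_\xi G_\eta$ are $O(r_j^2)$ and $O(r_j)$. Cauchy's estimates give
$$
\partial_\xi(G_\xi-h_j\circ G_\eta)=-1+O(r_j),
$$
$$
|k_j(G_\eta(\eta,\xi))-k_j(w,\theta,S_ws)|\le C(\Gamma^{-1}+r_j)\sup|k_j| .
$$
Integrate the first estimate from $\xi=h_j$ to $\xi=h_{j+1}$, and use the second together with (6). The result is
$$
|\mathcal Eh_{j+1}|\le C(\Gamma^{-1}+r_j)\,2^{-j}r_0^3\le2^{-j-1}r_0^3 .
$$
This closes the induction.

For a real state, let $j$ be the largest index with $r_j\ge4|\zeta|$, and put $X=\xi-h_j(\eta)$. Since $r_{j+1}^{-2}\le r_j^{-2}+3\Gamma$, we have $j\ge c|\zeta|^{-2}$ for small $\zeta$.

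Cauchy's estimate on $\Omega(4|\zeta|)$ gives $Dh_j=O(|\zeta|)$ on $\Omega(2|\zeta|)$. Also $\partial_\xi G_\eta=O(|\zeta|)$. Integrating from $h_j(\eta)$ to $\xi$,
$$
\xi_+-h_j(\eta_+)=\mathcal Eh_j(\eta)-\big(1+\ell_w(\theta)+O(|\zeta|^2)\big)X .
$$
Finally, $|\zeta_+|\le2|\zeta|$. So replacing $j$ by the index of the new state changes $h_j(\eta_+)$ by a sum of terms $k_i$ with $i\ge c|\zeta|^{-2}/4$. That sum is exponentially small, as is $\mathcal Eh_j(\eta)$. ∎

Put $u=X^2$. Below, $r$ is comparable to $|\theta|$, and we use
$$
g=\frac{\langle e,\theta\rangle}{r},\qquad U=\frac u{r^2},\qquad L=r\log\frac1u,\qquad \Delta=r^2+\frac ur .
$$
We work in regions where $0<u<1$, $|s|\le r$, and $g,U,L$ are bounded. There $|\zeta|$ is comparable to $r$, and $\Delta=O(r)$. The symbol $o(\cdot)$ refers to $(w,\zeta)\to0$, uniformly on the region.

Boundedness of $L$ means $|X|\ge\exp(-C/r)$, which dominates the remainder in Lemma A.3. Moreover $\xi^2=u+o(u+r^3)$. Hence
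$$
\begin{gathered}
\theta_+=\theta-\nabla P(\theta)-ue+o(r^3+u),\qquad u_+=u\,(1+2rg+o(r)),\\
w_+=w+O(r^3+u),\qquad |s_+|\le\varrho r+O(r^2).
\end{gathered}\tag{7}
$$
Treating the cases $u\ge r^4$ and $u<r^4$ separately, we also get
$$
Lu/r=u\log(1/u)=o(\Delta).\tag{8}
$$

### A.4 A trapping region

Write $\theta=r(\omega+ge)$ with $\omega\in\mathbb S$. Evaluate $P$, $a$, $\kappa$ and the spherical gradient $\nabla_{\mathbb S}P$ at $\omega$. From (7),
$$
\begin{aligned}
\log(r_+/r)&=-r^2\big(4P+O(|g|)\big)+o(\Delta),\\
\omega_+-\omega&=-r^2\big(\nabla_{\mathbb S}P+O(|g|)\big)+o(\Delta),\\
g_+-g&=r^2\big(a+(4P-\kappa)g+O(g^2)\big)-u/r+o(\Delta),\\
U_+-U&=2g\,u/r+o(\Delta),\\
L_+-L&=-r^2\big(2g+4PL+O(|g|L)\big)+o(\Delta).
\end{aligned}\tag{9}
$$

By Lemma A.1, choose $a_0,\kappa_0>0$ such that $|a|>a_0$ and $\kappa>2\kappa_0$ at all minimizers of $P|_{\mathbb S}$. Set $b=4m-\kappa_0$ and
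$$
V=g^2+U+(a(\omega)+bg)L .
$$
In $V_+-V$, the terms $\pm2gu/r$ cancel, as do the terms $\pm2agr^2$. Products of increments are $O(\Delta^2)=o(\Delta)$. Using (8), we obtain
$$
V_+-V=r^2\Big[2(4P-\kappa-b)g^2+(b-4P)aL+O\big(|g|^3+(|g|+|\nabla_{\mathbb S}P|)L\big)\Big]+o(\Delta).
$$

At a minimizer with $a>0$, both leading coefficients are negative and $\nabla_{\mathbb S}P=0$. So there are $\delta_0,c_1>0$ such that, on $\{a>0,\ P\le m+2\delta_0\}$ and for small $|g|$, we have $a\ge a_0$ and
$$
V_+-V\le-c_1r^2(g^2+L)+o(\Delta).\tag{10}
$$
A polynomial has finitely many critical values on a sphere. We may therefore assume that $P|_{\mathbb S}$ has none in $(m,m+2\delta_0]$.

For small $\delta>0$, let $\mathcal T$ be the set of states with $r>0$, $0<u<1$ and
$$
a(\omega)>0,\qquad |s|\le r,\qquad |g|\le3\delta,\qquad P(\omega)+\delta^3g\le m+\delta_0,\qquad V+\delta^3g\le\delta^2 .
$$
On $\mathcal T$, the function $V$ is comparable to $g^2+U+L$, and $V\le2\delta^2$.

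**Invariance.** We show that $G$ maps every state of $\mathcal T$ close enough to the origin into $\mathcal T$. By (9), each error $o(\Delta)$ can be absorbed as follows:
$$
\delta^3(g_+-g)+o(\Delta)\le C\delta^3r^2-\tfrac12\delta^3u/r\le r^2(C\delta^3-c_1U).\tag{11}
$$
The constant $C$ does not depend on $\delta$. The second inequality holds for small $r$ because $u/r=rU$.

By (10) and (11), the increment of $V+\delta^3g$ is at most $r^2(-cV+C\delta^3)$. This is negative if $V+\delta^3g\ge\delta^2/2$. Otherwise it is too small for $V+\delta^3g$ to reach $\delta^2$.

Likewise, the increment of $P+\delta^3g$ is at most $r^2(-|\nabla_{\mathbb S}P|^2+C\delta)$. If $P+\delta^3g\ge m+\delta_0/2$, then $|\nabla_{\mathbb S}P|$ is bounded below independently of $\delta$, so the increment is negative. Otherwise it is too small for $P+\delta^3g$ to reach $m+\delta_0$.

The remaining conditions persist by (7) and (9), since $a\ge a_0$ and $|g|\le2\delta$ on $\mathcal T$.

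**Convergence.** Put $\tilde r=r\exp(\delta^3g)$, which is comparable to $r$. By (9) and (11),
$$
\tilde r-\tilde r_+\ge c\,(r^3+u),\tag{12}
$$
where $c>0$ now depends on $\delta$. By (7), the total movement of $w$ is then bounded by a constant times the initial radius. So a run that starts in $\mathcal T$ close enough to the origin stays in $\mathcal T$, and in the neighborhood where our estimates hold, for all time.

Along such a run, (12) gives
$$
r_k=O(k^{-1/2}),\qquad \sum_{j\ge k}(r_j^3+u_j)=O(r_k).
$$
Thus $\zeta_k\to0$ and $w_k$ converges, both at rate $O(k^{-1/2})$. The limit $\bar x$ lies in $E$, so $\lambda(\bar x)=\lambda_\alpha$.

**Infinite length.** On $\mathcal T$,
$$
g_+-g\ge cr^2-Cu/r,\qquad |\log(r_+/r)|\le C\Delta.\tag{13}
$$
Suppose $\sum u_k/r_k<\infty$. Since $g$ is bounded, (13) gives $\sum r_k^2<\infty$, and hence $\inf r_k>0$. This is a contradiction, so $\sum u_k/r_k=\infty$.

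By Lemma A.3 and (4),
$$
u/r\le C|\xi|+O(r^3)\le C|\xi_+-\xi|+O(r^3).
$$
As $\sum r_k^3<\infty$, the run has infinite length.

**Initial points.** Take $d_0=\omega_*-\frac\delta2e$, so that $\langle\nabla\lambda(p),d_0\rangle<0$. Let $x_{-1}=x_0=p+\varepsilon d$, with $d$ near $d_0$ and $\varepsilon$ small. By Lemma A.2, $(\omega,g)$ is near $(\omega_*,-\delta/2)$, and $U$ and $|s|/r$ are small.

If $d$ ranges in a compact set disjoint from $v^\perp$, then $u\ge c\varepsilon^2$. So $L=O(\varepsilon\log(1/\varepsilon))$, and the state lies in $\mathcal T$ for small $\varepsilon$. This proves (S).

### A.5 The case $\dim Y=1$

Now take $r=-\langle e_Y,\theta\rangle$, and put $\chi=|e_Y|^2\in(0,1)$. Then $\langle e_T,\theta\rangle=r(1+g)$. Condition (3) says that $r>0$ and that $d_0$ has $g=g_0\in(-1,0)$.

Since $P$ is a positive multiple of $r^4$, there is a constant $a>0$ for which (7) and (8) give
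$$
\begin{aligned}
r_+-r&=-ar^3+\chi u+o(r^3+u),\\
g_+-g&=a(1+g)r^2-(1+\chi g)\,u/r+o(\Delta),\\
U_+-U&=2(g-\chi U)\,u/r+o(\Delta),\\
L_+-L&=-r^2(2g+aL)+o(\Delta).
\end{aligned}
$$
For $V=g^2+U+a(1+g)L$, all terms in $r^2$ cancel, and
$$
V_+-V=-2\chi V\,u/r+o(\Delta).
$$

Fix $V_1$ with $\max(g_0^2,\frac12)<V_1<1$, and take $\delta$ small. Use the region $|g|<1$, $|s|\le r$, $V-\delta g\le V_1$. On it, $|g|$ is bounded away from $1$, so $U$ and $L$ are bounded. The increment of $V-\delta g$ is at most
$$
-\delta a(1+g)r^2-(2\chi V-2\delta)\,u/r+o(\Delta).
$$
This is negative when $V\ge\frac14$. Otherwise it is too small for $V-\delta g$ to reach $V_1$. So the region is invariant near the origin.

Inequality (12) holds with $\tilde r=r(1+g+\delta)$, whose increment is $-\delta ar^3-(1-\chi-\delta\chi)u+o(r^3+u)$. The inequalities (13) hold too. The initial points in (S) have $V$ close to $g_0^2$, so they lie in the region. The arguments of A.4 now give (S). ∎

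## B Proof of Proposition 3.1

In this appendix $\mathbf x\in\mathbb R^d$ is the input, $\sigma$ is the activation, and the $z_j(\mathbf x)$ are the preactivations, with the duplicated neuron counted once. That neuron has preactivation $z=\langle w,h\rangle$, where $h(\mathbf x)$ lists the outputs of the previous layer and the constant $1$. Throughout, $t\notin\{0,1\}$.

**Step 1: the input coordinates and the functions $\sigma(z_j)$ are algebraically independent.**

We use the theorem of Ax (1971). If holomorphic germs $y_1,\dots,y_l$ are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(y_1,\dots,y_l,\exp y_1,\dots,\exp y_l)$ has transcendence degree at least $l+\operatorname{rank}(\partial y_i/\partial\mathbf x_k)$ over $\mathbb C$.

The function $\sigma(z)$ is a Möbius transform of $\exp(cz)$, with $c=2$ for tanh and $c=1$ for the logistic function. Adjoin to the first layer $d$ auxiliary linear forms that are independent over $\mathbb R$, chosen so that its weight vectors remain independent over $\mathbb Q$.

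We argue by induction on the layer. The $l$ preactivations up to a given layer are affine functions of variables already known to be independent. By genericity, they are independent over $\mathbb Q$ modulo constants. Ax's theorem, applied to the $cz_j$, gives transcendence degree at least $l+d$. The field in question is contained in the one generated by the $d$ inputs and the $l$ exponentials. These generators are therefore algebraically independent.

Now $\sigma'$ and $\sigma''$ are polynomials in $\sigma$ of degrees $2$ and $3$. So all functions of $\mathbf x$ below are polynomials in independent variables. Write $\deg$ for the degree in $\sigma(z)$.

**Step 2: assumption (A1).**

Let $\Phi(\mathbf x)$ be the gradient of the student's output with respect to its parameters at $p_t$. A parameter variation $\delta$ changes the output to first order by
$$
\langle\delta,\Phi\rangle=\delta b+\sum_j\big(\delta a_j\,\sigma(z_j)+a_j\sigma'(z_j)\,\delta z_j\big).
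$$
The sum runs over the last hidden layer. The two copies, labelled $'$ and $''$, enter through $\delta a=\delta a'+\delta a''$ and $\delta w=t\,\delta w'+(1-t)\,\delta w''$.

Suppose $\langle\delta,\Phi\rangle+\sigma''(z)Q(h)\equiv0$ for a quadratic form $Q$. Since $\deg\langle\delta,\Phi\rangle\le2$, we have $Q=0$. The coefficient of $\sigma(z_j)^2$ shows that $\delta z_j\equiv0$ for each non-idle $j$. Then $\delta b$ and all $\delta a_j$ vanish.

Each $\delta z_j$ has the same form one layer down. By induction, $\delta z_j\equiv0$ forces the variations of the incoming weights of neuron $j$, and of all non-idle neurons below it, to vanish. Hence $\delta\in T\oplus Y$, where:

* $T$ is spanned by $\partial_tp_t$ and the incoming weights and biases of the idle neurons;
* $Y$ consists of the variations $\theta_y$ with $\delta w'=(1-t)y$, $\delta w''=-ty$, and all other components zero.

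These spaces are orthogonal, and $M=p_t+T$ consists of zeros of $f$.

For $K$ large and almost all inputs, evaluation at the inputs is injective on the span of the components of $\Phi$ and the functions $\sigma''(z)h_kh_l$. This follows from analyticity, and the span does not depend on $t$. Assume this injectivity from now on.

The Jacobian $J$ of the residuals then has kernel $N=T\oplus Y$. At nearby points of $M$, the analogous space still lies in the kernel, so the rank of $\nabla^2f=J^\top J$ is locally constant on $M$. The second derivative of the output along $\theta_y$ is $at(1-t)\sigma''(z)\langle h,y\rangle^2$. Therefore $P(\theta_y)$ is a positive multiple of
$$
\bar P(y)=\min_\delta\sum_{i=1}^K\big(\sigma''(z)\langle h,y\rangle^2+\langle\delta,\Phi\rangle\big)^2(\mathbf x_i),
$$
which is positive for $y\ne0$. This proves (A1). Note that $|\theta_y|$ is proportional to $|y|$.

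**Step 3: derivatives of the sharpness.**

Let $A$ be the matrix with rows $\sigma'(z(\mathbf x_i))h(\mathbf x_i)^\top$. Then
$$
JJ^\top=J_0+a^2\big(t^2+(1-t)^2\big)AA^\top,
$$
with $J_0$ independent of $t$. Thus $t\mapsto\lambda(p_t)$ is convex, symmetric about $\frac12$, and unbounded. Each value above $\lambda_*$ is attained at exactly one $t>\frac12$.

Suppose the top eigenvalue is simple. Let $\mathbf v=Jv/\sqrt\lambda$, the unit top eigenvector of $JJ^\top$, and define
$$
\psi(\tilde w)=\sum_i\mathbf v_i\,\sigma(\langle\tilde w,h(\mathbf x_i)\rangle).
$$
Along $N$ the residuals vanish to second order. So $\lambda$ has the same derivatives along $N$ as $|J^\top\mathbf v|^2$, with $\mathbf v$ held fixed.

The two copies contribute
$$
\psi(w')^2+\psi(w'')^2+a^2t^2|\nabla\psi(w')|^2+a^2(1-t)^2|\nabla\psi(w'')|^2
$$
to this quantity. The other columns of $J$ have zero derivative along $\theta_y$, because $t\,\delta w'+(1-t)\,\delta w''=0$. Evaluating $\psi$ and its derivatives at $w$, we find
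$$
\partial_t\lambda(p_t)=2a^2(2t-1)|\nabla\psi|^2,\qquad \langle\nabla\lambda,\theta_y\rangle=2(1-2t)\langle\mathbf c,y\rangle,
$$
where
$$
\mathbf c=\psi\nabla\psi-a^2t(1-t)\nabla^2\psi\,\nabla\psi .
$$
If $\lambda(p_t)>\lambda_*$, convexity gives $\partial_t\lambda\ne0$, and hence $\nabla\psi\ne0$.

Call $t$ *bad* if one of the following holds:

* the top eigenvalue is multiple;
* it is simple, $\nabla\psi\ne0$, and $\mathbf c$ is orthogonal to a minimizer of $\bar P$ on the unit sphere.

If $t>\frac12$ is not bad and $\lambda(p_t)>\lambda_*$, then (A2) holds. For fixed inputs, the bad set is semialgebraic. To show that it is finite for almost all inputs, it suffices to show that each fixed rational $t$ is bad only for a null set of inputs.

**Step 4: genericity.**

Define three nested spaces of functions:

* $\mathcal V_4$ is spanned by $1$ and the products of two components of $\Phi$;
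* $\mathcal V_5$ adds the products of a component of $\Phi$ with some $\sigma''(z)h_kh_l$;
* $\mathcal V_6$ adds the functions $\sigma''(z)^2Q(h)$, for quartic forms $Q$.

Elements of $\mathcal V_j$ have $\deg\le j$. The inputs define a linear functional $\mu(\phi)=\sum_i\phi(\mathbf x_i)$ on $\mathcal V_6$, with $\mu(1)=K$. Badness is a semialgebraic condition on $\mu$.

Directional derivatives at points span the annihilator of the constants in $\mathcal V_6^*$. So for $K\ge\dim\mathcal V_6$, the map from inputs to $\{\mu:\mu(1)=K\}$ is a submersion somewhere. By analyticity, it is one almost everywhere. If $t$ were bad for a set of inputs of positive measure, there would thus be a nonempty open set $\mathcal O$ of bad functionals, all realized by inputs. We derive a contradiction in three moves.

*Simplicity.* Shrink $\mathcal O$ so that the top eigenvalue of $\nabla^2f=\mu(\Phi\Phi^\top)$ has constant multiplicity. Suppose $v_1,v_2$ are orthonormal top eigenvectors. No variation of $\mu$ splits the eigenvalue, so the polynomial $\langle v_1,\Phi\rangle\langle v_2,\Phi\rangle$ is constant. Its $\mu$-value is zero, so it vanishes. This is impossible, since both factors are nonzero. Hence the eigenvalue is simple on $\mathcal O$, and $\nabla\psi\ne0$ there by the definition of badness.

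*Making $\mathbf c$ nonzero.* Fix $\mu$ on $\mathcal V_4$. This fixes $v$, $\lambda$, $\psi$, $\nabla\psi$ and $\phi=\langle v,\Phi\rangle$. The variation $v=J^\top\mathbf v/\sqrt\lambda$ has $\delta w$ equal to a nonzero multiple of $\nabla\psi$. By Step 2, $\delta z\not\equiv0$, so $\deg\phi=2$.

The functions $\phi\,\sigma''(z)h_kh_l$, $k\le l$, are therefore independent modulo $\mathcal V_4$. Thus $\nabla^2\psi=\mu(\phi\,\sigma''(z)hh^\top)/\sqrt\lambda$ ranges over an open set of symmetric matrices. We can choose $\mu\in\mathcal O$ with $\mathbf c\ne0$.

*Moving the minimizers.* Now fix $\mu$ on $\mathcal V_5$, which fixes $\mathbf c$. A nonzero function $\sigma''(z)^2Q(h)$ has $\deg=6$. So $\bar P$ still ranges over an open set of quartic forms in $D=\dim h\ge2$ variables.

For a given unit vector $y$, being critical on the sphere imposes $D-1$ independent linear conditions on the form. The unit vectors in $\mathbf c^\perp$ form a set of dimension $D-2$. Hence almost every quartic form has no critical point on the sphere that is orthogonal to $\mathbf c$. This contradicts the badness of $\mathcal O$. ∎

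## C Proof of Theorem 1.2

Let $G=\mathrm{id}-\alpha\nabla f$. We use two results stated in Bolte, Le and Pauwels (2025, Theorems 2.1 and 2.2).

* For all but finitely many $\alpha$ and almost every $x_0$, a limit $\bar x$ of gradient descent satisfies $\lambda(\bar x)\le2/\alpha$.
* Suppose a fixed point of a $C^1$ map has a Jacobian eigenvalue of modulus greater than one. Then it has a neighborhood such that all orbits remaining there lie in one $C^1$ submanifold of positive codimension.

It remains to exclude equality. Let $M$ be the set of Morse–Bott minimizers. It is definable and is locally a smooth manifold.

**Step 1: exceptional step sizes.**

Call $x\in M$ *exceptional* if there is no $\tau\in T_xM$ with $D^3f(x)[\tau,\xi,\xi]<0$ for all nonzero top eigenvectors $\xi$. The one-sided derivative of $\lambda$ along $\tau$ is the maximum of this expression over unit top eigenvectors. At an exceptional point, it is therefore nonnegative in every tangent direction.

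Partition the exceptional set into finitely many connected $C^1$ cells on which $\lambda$ is $C^1$. On each cell, the differential of $\lambda$ is linear and nonnegative, hence zero. So $\lambda$ takes finitely many values on the exceptional set. Discard the $\alpha$ for which $2/\alpha$ is such a value.

Also discard the finitely many $\alpha$ for which an ordered eigenvalue of $\nabla^2f$ equals $1/\alpha$ on an open set. For the remaining $\alpha$, the map $G$ is a local diffeomorphism off a closed null set. Preimages of null sets are then null.

**Step 2: a saturating run approaches $M$ geometrically.**

Suppose $x_k\to\bar x\in M$ with $\lambda(\bar x)=2/\alpha$. Use tubular coordinates $(\theta,\nu)$ at $\bar x$. Here $\theta\in T=T_{\bar x}M$ parametrizes the nearest point of $M$. Split $\nu=(\xi,s)$ using smooth orthonormal frames for the Hessian eigenvalues near $2/\alpha$ and for the other positive eigenvalues. For some $\varrho<1$,
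$$
|s_+|\le\varrho|s|+O(|\nu|^2),\qquad |\xi_+|\ge(1-o(1))|\xi|-O(|\nu|^2).
$$
If $|\xi_k|\le|s_k|$ for all large $k$, then $\nu_k$ decays geometrically, as claimed.

Otherwise $|s_k|<|\xi_k|$ at some arbitrarily large $k$, and this inequality persists. The ratio $|s|/|\xi|^2$ then satisfies a contracting recursion with bounded forcing, so $s=O(|\xi|^2)$. With $r=|\theta|+|\xi|$, Taylor expansion gives
$$
\begin{aligned}
\theta_+&=\theta-\tfrac\alpha2\Pi_TD^3f(\bar x)[\xi,\xi]+O(r|\xi|^2),\\
\xi_+&=-\xi-\alpha\Pi_{\rm top}D^3f(\bar x)[\theta,\xi]+B(\xi)+O(r^2|\xi|).
\end{aligned}
$$
Here $B$ is quadratic and $\Pi_{\rm top}$ projects onto the top eigenspace.

Since $\bar x$ is not exceptional, some $\tau$ satisfies $\langle\tau,\theta_+-\theta\rangle\ge c|\xi|^2$. Hence $\sum|\xi_k|^2<\infty$.

Put $W=2|\theta|^2+|\xi|^2-\langle\xi,B(\xi)\rangle$, which is comparable to $r^2$. Its level sets generalize the elliptical orbits of two-factor models (Zhu et al., 2023). All cubic terms cancel in $W_+-W$, so
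$$
W_+\ge(1-C|\xi|^2)\,W .
$$
Since $W_k>0$ and $\sum|\xi_k|^2<\infty$, the sequence $W_k$ cannot tend to zero. This contradicts $x_k\to\bar x$.

**Step 3: these runs start in a null set.**

Cover $M$ by countably many tubular charts. In one of them write $G=(G_1,G_2)$, where $G_2(\theta,0)=0$. For rational $\varrho\in(0,1)$, the map
$$
\hat G(\theta,\mu,\tau)=\Big(G_1(\theta,\tau\mu),\ \frac{G_2(\theta,\tau\mu)}{\varrho\tau},\ \varrho\tau\Big)
$$
extends smoothly to $\tau=0$. Above each point of sharpness $2/\alpha$, its fixed point $(\theta,0,0)$ has the eigenvalue $-1/\varrho$.

By the second quoted result and a countable covering, there is a Borel null set $\mathcal N$ that is entered by every orbit converging to such a fixed point. By Fubini's theorem, the set
$$
\mathcal Z=\{(\theta,\nu):(\theta,\nu/\tau,\tau)\in\mathcal N\text{ for a set of }\tau>0\text{ of positive measure}\}
$$
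is null.

For a run from Step 2, choose a chart containing $\bar x$ and a rational $\varrho$ with $\nu_k=o(\varrho^k)$. For each $\tau\in(0,1)$, the sequence $(\theta_k,\nu_k/(\tau\varrho^k),\tau\varrho^k)$ is eventually an orbit of $\hat G$ that converges to one of these fixed points. So it lies in $\mathcal N$ for some $k$.

One value of $k$ must work for a set of $\tau$ of positive measure. For this $k$ we have $x_k\in\mathcal Z$. Hence $x_0$ lies in a countable union of null sets $G^{-k}(\mathcal Z)$. ∎
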